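# Exact Minimax Limitations for Average Consensus in Open Multi-Agent Systems with an Unknown Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest Mean Squared Error with which agents can track the average of their values in an open system of fixed size. The values are i.i.d. with variance $\sigma^2$, and the replacements and information exchanges may follow any process independent of these values. Monnoyer de Galland and Hendrickx obtained a lower bound for Poisson replacements and a known mean, which vanishes as the number $N$ of agents grows. We show that, when the mean is unknown, the minimax error is the sum of a generalization of their bound and of an explicit second term. In the steady state of their Gossip model, the sum exceeds their bound by a factor of at least $N/(4+3\log N)$, for all rates. For pairwise Poisson interactions with equal total rates and renewal replacements, we compute its steady-state limit on networks of growing degree. In this limit, at fixed rates, the Gossip algorithm is optimal within a factor $2$. An anonymous variant storing one real number and a counter bounded by $m$ is optimal within $\sigma^2/m$.

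## I. Introduction

Averaging is a basic step in distributed estimation, optimization and control. In many networks it has to be performed while participants come and go. A departing agent takes its memory away, and a newcomer changes the quantity to be computed. The error of an algorithm then persists indefinitely, and one would like to know how much of it is unavoidable.

The answer depends on what the agents know beforehand. If the $N$ values are independent with variance $\sigma^2$ and a known mean $\mu$, an agent that outputs $\mu$ and never communicates has error $\sigma^2/N$. No lower bound allowing for this algorithm can be larger. Usual consensus algorithms, however, are not given $\mu$, and their error in open systems can stay of order $\sigma^2$. Assessing them requires a limitation that includes the cost of learning the mean.

### A. State of the art

The closest work is that of Monnoyer de Galland and Hendrickx [1], which extends [2]. Their Theorem 1 bounds the error of every algorithm in terms of the age of the available information. It assumes a known mean and Poisson replacements that are independent of the exchanges. The bound is attained in that setting, but it is far below the error of the Gossip algorithm [3] in large systems. They ask how much is gained from identifiers and from knowledge of the parameters.

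The Gossip algorithm under arrivals and departures is analyzed in [4], [5]. In particular, Hendrickx and Martin [4] compute its limiting disagreement under random replacements. Recent work such as [6], [7] provides algorithms and tracking guarantees in other open models.

Two works on learning an unknown parameter are also close to ours. Colla, Monnoyer de Galland and Hendrickx [8] estimate the mean of the distribution in an open system, and compare their algorithm with empirical performance limitations. Duffie, Malamud and Manso [9] study a continuum of agents with Gaussian signals and exponential lifetimes. Their agents merge estimates according to numbers of signals, whose stationary distribution obeys a convolution equation. The algorithm of Section VI-C is a capped version of that merging rule.

### B. Contribution

Our main result, Theorem 1, gives the exact Bayes and minimax errors for every fixed size $N$ and every time $t$. It requires i.i.d. values that are independent of the events. Replacements need not be Poisson, and may be correlated with each other and with the exchanges. Theorem 1 of [1] is the case of a known distribution and independent Poisson replacements.

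Since the bound of [1] is attained, it cannot be raised for algorithms that use the true mean. Our larger bound applies to the worst case over the mean of any algorithm. It also applies in the zero-mean model of [1] itself to every translation-equivariant algorithm, including Gossip.

We then consider an unknown distribution, with pairwise Poisson interactions in which all agents have the same total rate. Let $\rho$ be the expected number of interactions in a lifetime.

1. For renewal replacements, we obtain the steady-state minimax error on networks of large degree as a single integral (Theorem 2).
2. For Poisson replacements, this integral has a closed form. On the complete graph it is asymptotically exact uniformly in $\rho$. On every connected regular graph of degree at least two with equal edge rates, the steady-state minimax error is of order $\sigma^2/(1+\rho)$ (Theorem 3).
3. In the large-degree limit at fixed rates, Gossip is optimal within a factor $2$, and a bounded counter brings it arbitrarily close to optimal (Theorem 4).

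The proofs use classical ideas: prediction of a finite-population average [10], minimaxity of Pitman's estimator [11], [12], backward exploration of a graphical construction [13], and branching processes [14].

## II. Notations

We write $\mu(\nu)$ for the mean of a distribution $\nu$, and $\mathbb E_\nu$ for expectation when the values have distribution $\nu$. The subscript is omitted for quantities that do not involve the values. We set $x_+=\max(x,0)$ and $1/\infty=e^{-\infty}=0$. Logarithms are natural. Processes are right-continuous, and $s^-$ denotes the instant before $s$.

## III. Problem statement

### A. System description

There are $N\ge2$ labels, each held by one agent at a time. An agent is a pair $a=(j,b)$ made of its label and its arrival time. The system starts at time $0$, and the initial agents have $b\le0$. Agent $a$ has a constant value $x_a$, and $S(t)$ is the set of agents present at time $t$.

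At a *replacement* of label $j$, its holder leaves and a new agent takes the label, without inheriting any memory. At an *information exchange* $j\to i$, the holder of $j$ may send everything it knows to the holder of $i$. The *event sequence* $\epsilon$ consists of these events and of the initial arrival times. It has finitely many events in bounded intervals. Several exchanges may be simultaneous, but an exchange never coincides with a replacement.

**Assumption 1.** Conditionally on $\epsilon$, the values are i.i.d. with a distribution $\nu$ of variance $\sigma^2\in(0,\infty)$. The law of $\epsilon$ does not depend on $\nu$.

This assumption is in force throughout.

### B. Objective

The holder of label $i$ outputs an estimate $y_i(t)$. As in [1], the target and the error are

$$
\bar x(t)=\frac1N\sum_{a\in S(t)}x_a,\qquad C(t)=\frac1N\sum_{i=1}^N\big(y_i(t)-\bar x(t)\big)^2 .
$$

Agents have unlimited memory. They know $N$, $\sigma$, the time, their identity and the law of $\epsilon$. About $\nu$, they only know that it belongs to a class $\mathcal P$. The *minimax error* is

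$$
R_{\mathcal P}(t)=\inf_{\text{algorithms}}\ \sup_{\nu\in\mathcal P}\ \mathbb E_\nu[C(t)] .
$$

We consider three classes:

- **(a)** a single distribution;
- **(b)** all translates of a given centered distribution $\nu_0$ of variance $\sigma^2$;
- **(c)** all distributions of variance $\sigma^2$.

An algorithm is *translation-equivariant* if adding a constant to all values adds the same constant to all estimates.

## IV. Knowledge sets

### A. Definitions

We use the knowledge sets of [1], with the arrival time of an agent made explicit in its records.

**Definition 1 (Knowledge set).** When agent $a=(i,b)$ starts, at time $t_0=\max(b,0)$, set $\omega_i(t_0)=\{(x_a,a,t_0)\}$. At an exchange $j\to i$ at time $s$, the set $\omega_i$ receives the elements of $\omega_j(s^-)$, the record $(j\to i,s)$, and the record $(x_{a'},a',s)$, where $a'$ is the holder of $j$.

An *algorithm* computes $y_i(t)$ as a measurable function of $i$, $t$, $\omega_i(t)$ and an independent random seed, which may be shared by all agents.

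**Definition 2 (Skeleton).** The *skeleton* $\chi_i(t)$ is obtained by deleting the values from the records of $\omega_i(t)$. Let $\mathcal A_i(t)$ be the set of agents appearing in it, and define

$$
K_i(t)=|\mathcal A_i(t)|,\qquad p_{i,a}(t)=P\big[a\in S(t)\mid\chi_i(t)\big],\qquad h_i(t)=1-\frac1N\sum_{a\in\mathcal A_i(t)}p_{i,a}(t).
$$

Thus $K_i(t)\ge1$ counts the known agents, including those that have left. The number $h_i(t)\in[0,1]$ is the conditional expectation of the fraction of present agents whose value is unknown. All these quantities are functions of $\epsilon$.

They can be found by a *backward exploration*. Run time from $t$ down to $0$, starting with $i$ as the only *active* label. An exchange $j\to l$ with $l$ active makes $j$ active, and a replacement of $j$ makes $j$ inactive. Simultaneous exchanges are evaluated on the same active set. By induction on the events, $\mathcal A_i(t)$ consists of the agents that hold a label while it is active.

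Let $T_{j\to i}(t)$ be the duration explored when $j$ first becomes active. This is the age of the most recent information about $j$, as in [1]. We have $T_{i\to i}(t)=0$, and we set $T_{j\to i}(t)=\infty$ if $j$ is never active.

### B. Properties for stochastic event sequences

The probabilities $p_{i,a}$ are explicit under the following assumption, which Theorem 1 does not need.

**Assumption 2.** The replacements of the labels form independent stationary renewal processes, independent of the exchanges. The lifetime $L>0$ has finite mean $1/\lambda_r$ and survival function $\bar F(s)=P[L>s]$.

Exponential lifetimes give the replacement model of [1].

**Lemma 1.** *Suppose Assumption 2 holds. For a label $j$ with $T=T_{j\to i}(t)<\infty$, let $a_j$ be its holder at time $t-T$, and let $\alpha_j$ be the age of $a_j$ at that time. Then*

$$
p_{i,a_j}(t)=\frac{\bar F(\alpha_j+T)}{\bar F(\alpha_j)},\tag{1}
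$$

*and $p_{i,a}(t)=0$ for every other known holder $a$ of label $j$.*

*Proof.* The other known holders precede $a_j$, so they have left. Now condition on all exchanges and on the replacement processes of the labels other than $j$. Replacements of $j$ do not affect the exploration before $j$ first becomes active, so this conditioning determines $T$.

Condition further on the replacement process of $j$ up to time $t-T$. This determines the skeleton. By independence and the renewal property, the conditional probability of no replacement of $j$ in $(t-T,t]$ is the right-hand side of (1). That expression is a function of the skeleton, and the tower property concludes. ∎

## V. General lower bound

Let $I$ be a uniform label independent of everything else, so that $\mathbb E_\nu[C(t)]=\mathbb E_\nu[(y_I(t)-\bar x(t))^2]$. We write $\omega,\chi,\mathcal A,K,p_a,h$ for the quantities of label $I$ at time $t$, and define

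$$
B(t)=\frac{\sigma^2}{N^2}\,\mathbb E\Big[N-\sum_{a\in\mathcal A}p_a^2\Big].\tag{2}
$$

We also need two risks for estimating a mean from $k$ i.i.d. samples $X_1,\dots,X_k$. For a prior $\pi$ on distributions of variance $\sigma^2$, the Bayes risk is

$$
\beta_k(\pi)=\inf_{\hat\mu}\int\mathbb E_\nu\big[(\hat\mu(X_1,\dots,X_k)-\mu(\nu))^2\big]\,d\pi(\nu).
$$

For i.i.d. variables $\xi_1,\dots,\xi_k$ with distribution $\nu_0$, the Pitman risk is

$$
v_k(\nu_0)=\mathbb E\big[\operatorname{Var}(\xi_1\mid \xi_2-\xi_1,\dots,\xi_k-\xi_1)\big].
$$

**Theorem 1.** *Under Assumption 1, the following hold for every $N\ge2$ and $t\ge0$.*

*(i) For every prior $\pi$ on distributions of variance $\sigma^2$,*

$$
\inf_{\text{algorithms}}\int\mathbb E_\nu[C(t)]\,d\pi(\nu)=B(t)+\mathbb E\big[h^2\beta_K(\pi)\big].\tag{3}
$$

*(ii) Let $r_k=0$, $r_k=v_k(\nu_0)$ and $r_k=\sigma^2/k$ for the classes (a), (b) and (c), respectively. Then*

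$$
R_{\mathcal P}(t)=B(t)+\mathbb E\big[h^2r_K\big].\tag{4}
$$

*For each class, one algorithm attains (4) for all $t$ and all $\nu\in\mathcal P$. For class (c), it is*

$$
y_i(t)=\sum_{a\in\mathcal A_i(t)}\Big(\frac{p_{i,a}(t)}N+\frac{h_i(t)}{K_i(t)}\Big)x_a .\tag{5}
$$

*(iii) If the values have distribution $\nu_0$, every translation-equivariant algorithm satisfies*

$$
\mathbb E_{\nu_0}[C(t)]\ge B(t)+\mathbb E\big[h^2v_K(\nu_0)\big].
$$

The first corollary makes the comparison with [1] explicit.

**Corollary 1.** *Under Assumption 2 with exponential lifetimes, the minimax error for class (c) is*

$$
\frac{\sigma^2}{N^3}\sum_{i,j}\Big(1-\mathbb E\big[e^{-2\lambda_rT_{j\to i}(t)}\big]\Big)
+\frac{\sigma^2}{N}\sum_i\mathbb E\bigg[\frac1{K_i(t)}\Big(1-\frac1N\sum_je^{-\lambda_rT_{j\to i}(t)}\Big)^2\bigg].\tag{6}
$$

*Proof.* The ratio in (1) equals $e^{-\lambda_rT}$. Substitute it in (2) and (4). ∎

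The first term of (6) is $B(t)$. It is the bound of [1, Theorem 1], written without assuming that the ages have densities. The estimate (5) is also computable from the knowledge sets of [1], since these forward the arrival records that distinguish successive holders of a label.

The second corollary shows that, up to $\sigma^2/N$, only the number of known agents matters.

**Corollary 2.** *For each of the three classes,*

$$
\mathbb E\big[(r_K-\sigma^2/N)_+\big]\le R_{\mathcal P}(t)\le B(t)+\mathbb E[r_K],
\qquad B(t)\le\frac{N-1}{N^2}\sigma^2 .\tag{7}
$$

*For (b) and (c), it follows that $R_{\mathcal P}(t)\ge(1-1/N)\sigma^2P[K=1]$.*

*Proof.* The upper bounds hold because $h\le1$ and because $p_a=1$ for the agent making the estimate. By Lemma 2 below, $r_k\le\sigma^2/k$, and $r_1=\sigma^2$ for (b) and (c). The positive part in (7) therefore vanishes when $K\ge N$. When $K<N$, we have $\sum p_a^2\le K$ and $h\ge1-K/N$. The nonnegative random variable whose expectation is (4) is then at least

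$$
\frac{\sigma^2(N-K)}{N^2}+r_K-\frac{Kr_K(2N-K)}{N^2}\ \ge\ r_K-\frac{\sigma^2}N .\qquad∎
$$

**Remark 1.** Unbounded uncertainty is not needed for the new term to matter. For Gaussian values whose mean has a Gaussian prior of variance $\tau^2$, formula (3) becomes

$$
B(t)+\sigma^2\,\mathbb E\Big[\frac{h^2}{K+\sigma^2/\tau^2}\Big].
$$

This interpolates between classes (a) and (c). Its second term is at least $(1-1/N)^2P[K=1]\,\sigma^2\tau^2/(\sigma^2+\tau^2)$.

We prove Theorem 1 after three preparatory steps.

### A. Optimal estimate for a known distribution

**Proposition 1.** *Given $(I,\chi)$, the $K$ known values are i.i.d. with distribution $\nu$. Moreover,*

$$
y^\nu:=\mathbb E_\nu[\bar x(t)\mid I,\omega]=\frac1N\sum_{a\in\mathcal A}p_ax_a+h\,\mu(\nu),
\qquad \mathbb E_\nu\big[(\bar x(t)-y^\nu)^2\big]=B(t).
$$

*Proof.* Let $X$ list the known values in an order determined by $\chi$, so that $\omega$ is equivalent to $(\chi,X)$. Given $(I,\epsilon)$, the law of $X$ is $\nu^{\otimes K}$, which depends only on $\chi$. This proves the first claim. It also shows that $X$ and $\epsilon$ are conditionally independent given $(I,\chi)$.

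Write $\mu=\mu(\nu)$. The unknown values have conditional mean $\mu$ given $(I,\epsilon,X)$, so

$$
\mathbb E_\nu[\bar x(t)-\mu\mid I,\epsilon,X]=\frac1N\sum_{a\in\mathcal A}\mathbf 1_{\{a\in S(t)\}}(x_a-\mu).
$$

By conditional independence, conditioning on $(I,\chi,X)$ replaces each indicator by $p_a$. This gives the formula for $y^\nu$, and

$$
\mathbb E_\nu[(y^\nu-\mu)^2]=\frac{\sigma^2}{N^2}\,\mathbb E\Big[\sum_{a\in\mathcal A}p_a^2\Big].
$$

Subtracting this from $\mathbb E_\nu[(\bar x(t)-\mu)^2]=\sigma^2/N$ gives $B(t)$. ∎

### B. Error decomposition

**Proposition 2.** *Every algorithm satisfies*

$$
\mathbb E_\nu[C(t)]=B(t)+\mathbb E_\nu\Big[\Big(y_I(t)-\frac1N\sum_{a\in\mathcal A}p_ax_a-h\mu(\nu)\Big)^2\Big].\tag{8}
$$

*Proof.* If $y_I(t)$ is not square-integrable, both sides are infinite. Otherwise, $y_I(t)-y^\nu$ is a square-integrable function of $I$, $\omega$ and the independent seed. It is therefore orthogonal to $\bar x(t)-y^\nu$, and Proposition 1 applies. ∎

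### C. Estimation of the mean

The next lemma is classical [11], [12]. Appendix A proves it assuming only a finite variance.

**Lemma 2.** *There is an estimator of the mean from $k$ samples whose risk is $v_k(\nu_0)$ under every translate of $\nu_0$. If $\pi_M$ translates $\nu_0$ by a uniform element of $[-M,M]$, then $\beta_k(\pi_M)\to v_k(\nu_0)$ as $M\to\infty$. Finally, $v_k(\nu_0)\le\sigma^2/k$, with equality if $k=1$ or if $\nu_0$ is Gaussian.*

*Proof of Theorem 1.* (i) Integrate (8) against $\pi$, and condition on $I$, $\chi$ and the seed, whose joint law does not depend on $\nu$. When $h>0$, the quantity

$$
\frac1h\Big(y_I(t)-\frac1N\sum_{a\in\mathcal A}p_ax_a\Big)
$$

is an estimator of $\mu(\nu)$ from $K$ i.i.d. samples, by Proposition 1. Its Bayes risk is at least $\beta_K(\pi)$. This proves the lower bound in (3).

Conversely, given estimators $\hat\mu_k$ of the mean, consider

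$$
y_i(t)=\frac1N\sum_{a\in\mathcal A_i(t)}p_{i,a}(t)x_a+h_i(t)\,\hat\mu_{K_i(t)}\big((x_a)_{a\in\mathcal A_i(t)}\big).\tag{9}
$$

By (8), its error is $B(t)+\mathbb E_\nu[h^2(\hat\mu_K-\mu(\nu))^2]$. Choose each $\hat\mu_k$ with Bayes risk at most $\beta_k(\pi)+\eta$, and let $\eta\to0$.

(ii) In (9), use the known mean for (a), the estimator of Lemma 2 for (b), and the sample mean for (c). The error equals (4) for every $\nu\in\mathcal P$, and the last choice gives (5).

The lower bound for (a) follows from (8). For (b), the worst-case error is at least (3) with $\pi=\pi_M$. Since $h^2\beta_K(\pi_M)\le\sigma^2$, Lemma 2 and dominated convergence give (4). Class (c) contains the Gaussian translates, for which $v_k=\sigma^2/k$.

(iii) An equivariant algorithm has the same error under all translates of $\nu_0$, so the claim follows from (ii) for class (b). ∎

## VI. Instantiations of the bound

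From now on, $R(t)$ denotes the minimax error for class (c).

### A. First model: pairwise interactions with general lifetimes

**Definition 3 (Pairwise model).** Assumption 2 holds. Each pair of distinct labels $\{i,j\}$ has an independent Poisson clock of rate $\lambda_{ij}=\lambda_{ji}\ge0$, at whose rings both $i\to j$ and $j\to i$ occur. Every label has the same total rate $\sum_j\lambda_{ij}=\lambda_c>0$. We set

$$
\rho=\lambda_c/\lambda_r,\qquad \delta=\max_{i,j}\lambda_{ij}/\lambda_c .
$$

We always have $\delta>1/N$. A $d$-regular graph with equal edge rates has $\delta=1/d$. The *Gossip model* of [1] is the complete graph with equal rates and exponential lifetimes.

Extend the stationary event processes to negative times. The explorations for different $t$ can then be realized as a single exploration, stopped after duration $t$. In this realization $K(t)$ increases to a limit $K(\infty)$, and the probability (1) attached to each label is eventually constant. By bounded convergence, $B(t)$ and $R(t)$ have limits $B(\infty)$ and $R(\infty)$, and these satisfy (7).

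The stationary age $A$ of an agent has density $\lambda_r\bar F$. The number of interactions since its arrival therefore has generating function

$$
g(u)=\mathbb E\big[e^{-\lambda_c(1-u)A}\big]=\frac{1-\mathbb E[e^{-\lambda_c(1-u)L}]}{\rho(1-u)},\qquad 0\le u<1.\tag{10}
$$

Let $Z\le\infty$ be the size of a Galton–Watson tree with offspring generating function $g$, and let $q=P[Z<\infty]$. Define

$$
\varphi=\int_0^1\Big(\log\frac{g(u)}u\Big)_+du .\tag{11}
$$

To compare $K(\infty)$ with $Z$, we unfold the exploration into a tree $\mathcal T$ with root $(i,t)$. A vertex $(j,s)$ represents the holder of $j$ just before time $s$. If that agent arrived at time $b$, the children of $(j,s)$ are the pairs $(l,u)$ such that clock $\{j,l\}$ rings at $u\in(b,s)$, in chronological order. Then $K_i(\infty)$ is the number of distinct agents represented in $\mathcal T$. The following lemma is proved in Appendix B.

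**Lemma 3.** *The tree $\mathcal T$ can be coupled with a tree $\mathcal T^\circ$, whose vertices also carry labels and times, with the following properties.*

1. *Ignoring labels, each vertex of $\mathcal T^\circ$ independently draws a copy of $A$, and has children at the points of a Poisson process of rate $\lambda_c$ in the preceding $A$ units of time.*
2. *Let $J\le\infty$ be the breadth-first rank of the first vertex of $\mathcal T^\circ$ that repeats a label. Then $P[J=k+1]\le k\delta$.*
3. *The vertices of rank less than $J$ belong to $\mathcal T$. If generations $0,\dots,D$ of $\mathcal T^\circ$ contain no repeated label, the two trees agree up to generation $D$.*

**Proposition 3.** *We have $\mathbb E[1/Z]=\varphi\ge g(0)$ and $\big|\mathbb E[1/K(\infty)]-\varphi\big|\le2\sqrt\delta$.*

*Proof.* For $0\le z<1$, let $G(z)=\mathbb E[z^Z]$. Decomposing at the root gives $G(z)=zg(G(z))$. The function $G$ increases continuously and strictly from $0$ to $q$, so its inverse is $u\mapsto u/g(u)$. By Tonelli's theorem,

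$$
\mathbb E[1/Z]=\int_0^1\frac{G(z)}z\,dz=\int_0^q\int_{u/g(u)}^1\frac{dz}z\,du=\int_0^q\log\frac{g(u)}u\,du .
$$

The extinction probability $q$ is the smallest fixed point of the convex function $g$, and $g(1)=1$ [14]. Hence $g(u)>u$ on $[0,q)$ and $g(u)\le u$ on $[q,1]$, so the last integral is $\varphi$. Also $\mathbb E[1/Z]\ge P[Z=1]=g(0)$.

Now take $Z=|\mathcal T^\circ|$. If $J=\infty$, then $K(\infty)=Z$. If $J=k+1$, both numbers are at least $k$, and their reciprocals differ by at most $1/k$. For every integer $n\ge1$, it follows that

$$
\mathbb E\Big|\frac1{K(\infty)}-\frac1Z\Big|\le\sum_{k=1}^n\frac{k\delta}k+\frac1{n+1}.
$$

Choose $n=\lfloor\delta^{-1/2}\rfloor$. ∎

**Theorem 2.** *In the pairwise model, for every lifetime distribution of finite mean,*

$$
R(t)\ge\sigma^2(\varphi-3\sqrt\delta)\quad\text{for all }t,
\qquad |R(\infty)-\sigma^2\varphi|\le3\sigma^2\sqrt\delta .
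$$

*Proof.* By (7), $R(t)$ is within $\sigma^2/N\le\sigma^2\sqrt\delta$ of $\sigma^2\mathbb E[1/K(t)]$, including for $t=\infty$. Use $K(t)\le K(\infty)$ and Proposition 3. ∎

By Jensen's inequality in (10), constant lifetimes maximize $\varphi$ among all lifetimes with a given mean. Moreover, an agent that has not yet interacted has $K=1$. Corollary 2 thus gives, for both classes (b) and (c),

$$
R_{\mathcal P}(t)\ge(1-1/N)\,\sigma^2g(0).\tag{12}
$$

These newcomers alone keep the error from vanishing in large systems. The difference $\varphi-g(0)$ is the contribution of agents that have interacted, but whose information comes from a finite group.

### B. Second model: pairwise interactions with Poisson replacements

For exponential lifetimes, $g(u)=1/(1+\rho(1-u))$ and $q=\min(1,1/\rho)$. Integrating $-\log u-\log(1+\rho-\rho u)$ over $(0,q)$ gives

$$
\varphi(\rho)=
\begin{cases}
2-\big(1+\tfrac1\rho\big)\log(1+\rho),&\rho\le1,\\[4pt]
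\tfrac2\rho-\big(1+\tfrac1\rho\big)\log\big(1+\tfrac1\rho\big),&\rho\ge1.
\end{cases}\tag{13}
$$

Since $\varphi(\rho)\sim1/\rho$ as $\rho\to\infty$, the additive error of Theorem 2 is too coarse for large $\rho$. The next lemma, proved in Appendix C, covers that range. Graphs are simple and have equal edge rates.

**Lemma 4.** *Consider the pairwise model with exponential lifetimes. If $\delta\le1/2$ and $\rho\ge1$, then*

$$
\mathbb E[1/K(\infty)]\le\frac1{1+\rho}+\frac{1+4\log\rho}{\rho^2}.\tag{14}
$$

*On every connected regular graph, $B(\infty)\le9\sigma^2/\rho$. On the complete graph,*

$$
B(\infty)\le\frac{N-1}{N^2}\,\frac{3(1+\log N)}\rho\,\sigma^2.\tag{15}
$$

**Theorem 3.** *Consider the pairwise model with exponential lifetimes and any $\rho>0$.*

*(i) For every network and every $t$,*

$$
R(t)\ge\Big(1-\frac2N\Big)\sigma^2\varphi(\rho),\qquad R(t)\ge\frac N{1+\rho}\,B(t).
$$

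*(ii) In the Gossip model, with an absolute implied constant,*

$$
R(\infty)=\sigma^2\varphi(\rho)\big(1+O(N^{-1/4}\log N)\big),\qquad R(\infty)\ge\frac N{4+3\log N}\,B(\infty).
$$

*(iii) On every connected regular graph of degree at least two with equal edge rates,*

$$
\frac23\,\frac{\sigma^2}{1+\rho}\le R(\infty)\le13\,\frac{\sigma^2}{1+\rho}.
$$

*Proof.* (i) The active set of the exploration is a Markov chain. With $n$ active labels, deactivations have total rate $n\lambda_r$ and activations have total rate at most $n\lambda_c$. Each activation reveals a new agent, because a label stays active until the arrival time of its holder is reached. The set therefore becomes empty after exactly $2K(\infty)-1$ jumps.

Each jump is an activation with conditional probability at most $\rho/(1+\rho)$. Using common uniform variables, the size of the set is thus dominated by a walk started at $1$, with steps $\pm1$ and upward probability $\rho/(1+\rho)$. Write the hitting time of $0$ by this walk as $2Z'-1$, so that $K(\infty)\le Z'$.

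By a first-step decomposition, $u=\mathbb E[z^{Z'}]$ solves $(1+\rho)u=z+\rho u^2$, that is, $u=zg(u)$. For $z<1$ this equation has a unique root in $[0,1]$, so $Z'$ has the law of $Z$. By (7),

$$
R(t)\ge\sigma^2\,\mathbb E\big[(1/Z-1/N)_+\big]\ge\sigma^2(\varphi-q/N).
$$

The first claim follows from $q\le2/(1+\rho)=2g(0)\le2\varphi$. The second follows from (12) and the bound on $B(t)$ in (7).

(ii) Part (i) gives the lower estimate on $R(\infty)$. If $\rho\le N^{1/4}$, Theorem 2 and $\varphi\ge1/(1+\rho)$ bound the relative error by $3(1+N^{1/4})/\sqrt{N-1}$. If $\rho>N^{1/4}$ and $N\ge3$, then (7), (14), (15) and $\varphi\ge1/(1+\rho)\ge1/(2\rho)$ give

$$
\frac{R(\infty)}{\sigma^2\varphi}-1\le\frac{2(1+4\log\rho)}\rho+\frac{6(1+\log N)}N=O(N^{-1/4}\log N).
$$

For $N=2$, let $p$ be the probability (1) for the other label, or $0$ if that label is unknown. Then $h^2=(1-p)^2/4\le(1-p^2)/4$, so $R(\infty)\le2B(\infty)$, and (15) covers the remaining case.

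Finally, $\min(1,c/\rho)\le(1+c)/(1+\rho)$ for $c>0$. Hence (7) and (15) yield

$$
B(\infty)\le\frac{N-1}{N^2}\,\frac{4+3\log N}{1+\rho}\,\sigma^2,
$$

and comparison with (12) gives the second claim.

(iii) Here $N\ge3$, so (12) gives the lower bound. For $\rho\ge1$, we have $1+4\log\rho\le2\rho$. Lemma 4 and (7) then give $R(\infty)\le12\sigma^2/\rho$. For every $\rho$, outputting one's own value shows that $R(\infty)\le\sigma^2$. Thus $R(\infty)\le\sigma^2\min(1,12/\rho)\le13\sigma^2/(1+\rho)$. ∎

### C. Performance analysis of the Gossip algorithm

The optimal estimate (5) uses identifiers and unbounded memory. We compare it with an algorithm that needs neither.

**Definition 4 (Gossip with a capped counter).** Fix an integer $m\ge1$. Each agent $a$ starts with $(y,k)=(x_a,1)$. When $i$ and $j$ interact, both adopt the state

$$
\Big(\frac{k_iy_i+k_jy_j}{k_i+k_j},\ \min(m,k_i+k_j)\Big).
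$$

For $m=1$ this is the Gossip algorithm. The rule uses neither the time nor any parameter of the system.

**Theorem 4.** *In the pairwise model, fix $\lambda_c$, the lifetime distribution and $m$. There is a number $\psi_m\in[\varphi,\varphi+1/m]$ such that the algorithm of Definition 4 satisfies*

$$
\mathbb E_\nu[C(t)]\longrightarrow\sigma^2\psi_m
$$

*along every sequence of networks and times with $\delta\to0$ and $t\to\infty$, uniformly over $\nu$ of variance $\sigma^2$. For the Gossip algorithm,*

$$
\psi_1=\frac{3g(1/4)}{2+g(1/4)}<2g(0)\le2\varphi .\tag{16}
$$

*The factor $2$ is best possible: for exponential lifetimes, $\psi_1/\varphi\to2$ as $\rho\to\infty$.*

*Proof.* **Weights on a tree.** In an ordered, locally finite rooted tree, let $\kappa(v)$ be the minimum of $m$ and the size of the subtree at $v$. If $v$ has children $v_1,\dots,v_n$, put $s_0=1$ and $s_l=\min(m,s_{l-1}+\kappa(v_l))$, so that $s_n=\kappa(v)$. Merging with the children in order gives the value of $v$ and the estimate of $v_l$ the respective coefficients

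$$
c_0=\prod_{r=1}^n\frac{s_{r-1}}{s_{r-1}+\kappa(v_r)},\qquad
c_l=\frac{\kappa(v_l)}{s_{l-1}+\kappa(v_l)}\prod_{r=l+1}^n\frac{s_{r-1}}{s_{r-1}+\kappa(v_r)} .
$$

These are positive and sum to $1$. Since $s_{r-1}+\kappa(v_r)\ge s_r$, we have $c_0\le1/\kappa(v)$ and $c_l\le\kappa(v_l)/\kappa(v)$.

Let $w(v)$ be the product of the coefficients along the path from the root $o$ to $v$, multiplied by the coefficient $c_0$ at $v$. Then $\sum_vw(v)\le1$, with equality for finite trees. Telescoping along the path gives

$$
w(v)\le1/\kappa(o)\quad\text{for every }v.\tag{17}
$$

**No weight escapes to infinity.** On $\mathcal T^\circ$, let $W=1-\sum_vw(v)$. Then $W=\sum_{l\ge1}c_lW_l$, where $W_l$ is the same quantity for the $l$-th subtree of the root. We have $W=0$ when $\kappa(o)<m$, since the tree is then finite.

The event $\{\kappa(o)=m\}$ has positive probability. Set $\gamma=\mathbb E[W\mid\kappa(o)=m]$. Condition on the number of children of the root and on their values of $\kappa$. This determines $\kappa(o)$ and the coefficients at the root. As the subtrees are independent copies of the tree, each $W_l$ has conditional mean at most $\gamma$. Therefore

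$$
\gamma\le\gamma\,\mathbb E[1-c_0\mid\kappa(o)=m].
$$

Since $c_0>0$, we get $\gamma=0$, and the weights sum to $1$ almost surely.

Define $\psi_m=\mathbb E\sum_{v\in\mathcal T^\circ}w(v)^2$. The Cauchy–Schwarz inequality and (17) give

$$
\frac1Z\le\sum_vw(v)^2\le\frac1{\min(m,Z)}\le\frac1Z+\frac1m ,
$$

so $\varphi\le\psi_m\le\varphi+1/m$.

**The finite system.** Delete from $\mathcal T$ the vertices with nonpositive times. By induction on the resulting finite tree, $y_i(t)=\sum_a\theta_ax_a$, where $\theta_a$ is the total weight of the vertices representing $a$. The $\theta_a$ are nonnegative functions of $\epsilon$ that sum to $1$. Hence

$$
\mathbb E_\nu\big[(y_i(t)-\bar x(t))^2\mid\epsilon\big]=\sigma^2\Big(\sum_a\theta_a^2+\frac1N-\frac2N\sum_{a\in S(t)}\theta_a\Big),
$$

which is within $\sigma^2/N$ of $\sigma^2\sum_a\theta_a^2$.

Fix $D$. Consider the event that generations $0,\dots,D+m$ of $\mathcal T^\circ$ have distinct labels and positive times. These generations are almost surely finite, and the law of their shape and time lags depends neither on the network nor on $t$. By Lemma 3, a label repeats among the first $n$ vertices with probability at most $n^2\delta$. The probability of the event therefore tends to $1$, uniformly in $i$.

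On this event, the two trees agree up to generation $D+m$. This determines $\kappa$ up to generation $D+1$, and hence the weights up to generation $D$. Let $Q_D$ be the sum of the squares of these weights in $\mathcal T^\circ$, and let $1-U_D$ be their sum. They belong to distinct agents, and the remaining weights have total $U_D$, so

$$
Q_D\le\sum_a\theta_a^2\le Q_D+2U_D .
$$

All these sums of squares lie in $[0,1]$. Take expectations and pass to the limit in the network and in $t$. Then let $D\to\infty$. The previous step gives $\mathbb E[U_D]\to0$ and $\mathbb E[Q_D]\to\psi_m$, which proves the convergence.

**The case $m=1$.** At a vertex with $n$ children, $c_0^2=4^{-n}$ and $\sum_{l\ge1}c_l^2=(1-4^{-n})/3$. Thus

$$
\psi_1=g(1/4)+\psi_1\,\frac{1-g(1/4)}3,
$$

which gives the formula in (16). By (10), $(1-u)g(u)$ is decreasing, so $\psi_1<\frac32g(1/4)\le2g(0)$. For exponential lifetimes, $\psi_1=2/(2+\rho)$, while $\varphi(\rho)\sim1/\rho$. ∎

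The value $2/(2+\rho)$ agrees with the limiting disagreement found in [4]. The table gives the steady-state errors in the Gossip model as $N\to\infty$, in units of $\sigma^2$.

| $\rho$ | $0.5$ | $1$ | $2$ | $10$ |
|---|---|---|---|---|
| Bound of [1] (known mean) | 0 | 0 | 0 | 0 |
| Minimax error (13) | 0.784 | 0.614 | 0.392 | 0.095 |
| Gossip algorithm | 0.800 | 0.667 | 0.500 | 0.167 |

The gap between the first and last rows was discussed in [1] in connection with knowledge of $N$. Our lower bound allows agents to know $N$, whereas the algorithm approaching it does not use $N$. In this limit, knowledge of the mean accounts for the whole gap between the first two rows, and the counter removes the rest as $m\to\infty$.

## VII. Conclusion

We have determined the optimal error for average consensus in open systems of fixed size, with i.i.d. values independent of the events. One term accounts for missing and outdated values, and generalizes the bound of [1]. The other accounts for learning the mean, and dominates in large pairwise models at fixed rates. In their large-degree limit, identifiers and knowledge of the size or rates do not reduce the minimax error for an unknown distribution.

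Two questions remain open. Exchanges triggered by the values are not covered, since the skeleton then carries information about $\nu$. We also do not know whether a small anonymous state suffices to approach the minimax error on networks of bounded degree.

## Appendix

### A. Proof of Lemma 2

Write $X_l=\mu+\xi_l$. The vector $\Delta=(X_l-X_1)_{l\ge2}=(\xi_l-\xi_1)_{l\ge2}$ is observed. Pitman's estimator $X_1-\mathbb E[\xi_1\mid\Delta]$ has risk $v_k$ for every $\mu$.

The average $\bar\xi$ of the $\xi_l$ differs from $\xi_1$ by a function of $\Delta$. Hence $v_k=\mathbb E[\operatorname{Var}(\bar\xi\mid\Delta)]\le\sigma^2/k$. Equality holds for $k=1$ and for Gaussian variables, because $\bar\xi$ is then independent of $\Delta$.

Now let $\mu$ be uniform on $[-M,M]$ and independent of the $\xi_l$. Then

$$
\beta_k(\pi_M)=\big\|\xi_1-\mathbb E[\xi_1\mid X_1,\Delta]\big\|_2^2\le v_k .
$$

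Given the $\xi_l$, the laws of $X_1$ and $\mu$ are at total variation distance at most $|\xi_1|/(2M)$. The laws of $(\xi_1,\Delta,X_1)$ and $(\xi_1,\Delta,\mu)$ are therefore at distance at most $\sigma/(2M)$.

Let $\xi^c$ be $\xi_1$ clipped to $[-c,c]$. Choose $f$ with values in $[-c,c]$ such that $f(X_1,\Delta)=\mathbb E[\xi^c\mid X_1,\Delta]$. Since $\mu$ is independent of $(\xi_1,\Delta)$,

$$
\|\xi^c-f(X_1,\Delta)\|_2^2\ \ge\ \|\xi^c-f(\mu,\Delta)\|_2^2-\frac{2c^2\sigma}M\ \ge\ \mathbb E[\operatorname{Var}(\xi^c\mid\Delta)]-\frac{2c^2\sigma}M .
$$

Subtracting a conditional expectation is a contraction in $L^2$. Using this once for $(X_1,\Delta)$ and once for $\Delta$ gives

$$
\liminf_{M\to\infty}\sqrt{\beta_k(\pi_M)}\ge\sqrt{v_k}-2\|\xi_1-\xi^c\|_2 .
$$

Let $c\to\infty$. ∎

### B. Proof of Lemma 3

We build $\mathcal T^\circ$ in breadth-first order. As long as the labels produced are distinct, a vertex $(l,u)$ is processed as follows.

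First read the arrival time $b$ of the holder of $l$ at time $u$. The replacement process of $l$ has not been read before, and $u$ is determined by what has been read. Hence $u-b$ is an independent copy of $A$.

Next, for each $j$, read clock $\{l,j\}$ on $(b,u)$. On any part of this interval where that clock has already been read, use an independent copy instead. This substitution can occur only if label $j$ has already been processed. The rings obtained define the children of $(l,u)$. Conditionally on everything read before, they form independent Poisson processes of rates $\lambda_{lj}$.

Once a repeated label has been produced, process all further vertices with independent ages and clocks. This proves the first property. Given the unlabelled tree, each child of a vertex labelled $l$ independently receives label $j$ with probability $\lambda_{lj}/\lambda_c\le\delta$. This proves the second.

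For the third, consider a vertex $(l,u)$ processed while all labels produced are distinct. The true clock $\{l,j\}$ has no ring in a previously read part of $(b,u)$, because such a ring would have produced a second vertex with label $l$. Every child of $(l,u)$ in $\mathcal T$ is therefore a child in $\mathcal T^\circ$. Any additional child comes from a substituted clock, and so repeats a label. Both assertions follow by induction on the breadth-first order. ∎

### C. Proof of Lemma 4

We use the Markov chain of active sets from the proof of Theorem 3(i). With one active label, the next jump is a deactivation with probability $1/(1+\rho)$. This is also $P[K(\infty)=1]$. With two active labels $j$ and $l$, the activation rate is $2\lambda_c-2\lambda_{jl}\ge\lambda_c$ when $\delta\le1/2$. The next jump is then a deactivation with probability at most $2/(2+\rho)$.

For $k\ge2$, the event $K(\infty)=k$ requires two active labels after jump $2k-3$, followed by two deactivations. Its probability is thus at most $2/\rho^2$. With $n=\lfloor\rho^2\rfloor$,

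$$
\mathbb E[1/K(\infty)]\le\frac1{1+\rho}+\frac2{\rho^2}\sum_{k=2}^n\frac1k+\frac1{n+1},
$$

which gives (14).

To bound $B(\infty)$, let $T^\circ_{ji}$ be the time needed to reach $j$ in the exploration from $i$ when replacements are ignored. Select, using the exchanges only, a chain of interactions realizing this time. The chain occupies one label at each instant. Given the exchanges, it meets no replacement with probability $e^{-\lambda_rT^\circ_{ji}}$, and in that case $T_{j\to i}(\infty)=T^\circ_{ji}$. Hence

$$
\mathbb E\big[e^{-2\lambda_rT_{j\to i}(\infty)}\big]\ge\mathbb E\big[e^{-3\lambda_rT^\circ_{ji}}\big]\ge1-3\lambda_r\mathbb E[T^\circ_{ji}].
$$

By the first term of (6),

$$
B(\infty)\le\frac{N-1}{N^2}\,3\lambda_r\sigma^2\max_{i\ne j}\mathbb E[T^\circ_{ji}].\tag{18}
$$

On the complete graph, the exploration without replacements spends a mean time $(N-1)/(\lambda_cn(N-n))$ with $n$ active labels. The order of activation is uniform and independent of these times, so $j$ is still inactive at this stage with probability $(N-n)/(N-1)$. Therefore

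$$
\mathbb E[T^\circ_{ji}]=\sum_{n=1}^{N-1}\frac1{\lambda_cn}\le\frac{1+\log N}{\lambda_c},
$$

and (15) follows.

On a connected $d$-regular graph, the closed neighbourhoods of every third vertex of a shortest path are disjoint. The diameter is thus at most $3N/(d+1)$. Crossing one edge takes a mean time $d/\lambda_c$, so $\mathbb E[T^\circ_{ji}]\le3N/\lambda_c$. Substituting in (18) gives $B(\infty)\le9\sigma^2/\rho$. ∎
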